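# Adaptive Coverage with the Maximal Gain Ratio: The Exact Dependence on the Policy Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum cost coverage guarantee of Weitzman and Sabato (2024) relaxes two standard assumptions at once. The policy needs only a bounded maximal gain ratio $\beta$, and the utility function needs only a positive adaptive submodularity ratio $\gamma$. The guarantee grows with the height $n$ of the policy, a dependence that is known to be unnecessary for greedy policies and adaptive submodular functions. We show that it can be removed under either relaxation alone, but not under both. For every $\beta>0$ and $\gamma<1$, we construct a $\{0,1\}$-valued utility function on which greedy policies have a cost of almost $1$, while a policy with maximal gain ratio at most $\beta$ has a cost of $(1-o(1))\ln n/\ln\ln n$. We also prove a matching upper bound. More generally, let $c$ bound the optimal cost and let $q$ bound the normalized target utility. For $\beta\ge1$, fixed $\gamma<1$ and large $c$, $q$ and $n$, we show that the worst-case cost is $(1+o(1))L/\ln(1+L/A)$, where $A=(\beta c/\gamma)\ln q$ and $L=\ln(nq)$.

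**Keywords:** Minimum cost coverage, maximal gain ratio, adaptive submodularity ratio, lower bounds

## 1. Introduction

In adaptive minimum cost coverage, a policy picks elements one at a time and learns the hidden state of each element that it picks. The states are drawn from a known prior. The policy must bring a utility function to its maximal value $Q$, and its cost is the expected number of picks. For example, a technician may try repairs until a machine works, with each failed attempt revealing something about the fault. Bayesian active learning is another instance (Golovin and Krause, 2011).

The classical guarantees concern greedy policies and adaptive submodular functions. Let $\eta$ be the gap between $Q$ and the next largest utility value. Esfandiari et al. (2021) proved an approximation factor that is logarithmic in $Q/\eta$ and in the number of elements. Al-Thani et al. (2022) removed the second dependence and obtained the factor $4(1+\ln(Q/\eta))$.

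Weitzman and Sabato (2024) extended the first of these results in two directions. They replaced greediness by a bound on the *maximal gain ratio* of the policy, and they replaced adaptive submodularity by a bound on the *adaptive submodularity ratio* of Fujii and Sakaue (2019). Their approximation factor is proportional to $\ln(nQ/\eta)$, where $n$ is the *height* of the policy, that is, the length of its longest run. The height can be huge even when the expected cost is small. In view of the greedy case, one might expect that a better analysis would eliminate it.

In this work, we show that no analysis can do so, and we determine how far the guarantee can be improved. The obstacle comes from combining the two relaxations. Our contributions are:

- An example in which the optimal cost is almost $1$, the utility function is arbitrarily close to adaptive submodular, and a policy with an arbitrarily small maximal gain ratio has cost $(1-o(1))\ln n/\ln\ln n$;
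- Guarantees that do not depend on the height when only one relaxation is used;
- A new guarantee under both relaxations, in which $\ln n$ no longer multiplies the optimal cost;
- A lower bound that matches this guarantee in its joint dependence on the parameters, including the leading constant.

Table 1 compares these results with earlier ones. We are not aware of an earlier lower bound for this problem that grows with the height while the other parameters stay fixed.

| Policy | Utility function | Previous upper bound | This work |
|---|---|---|---|
| Greedy | Adaptive submodular | $O(1)$, ACN22 | |
| Approximate greedy | Ratio $\gamma<1$ | $O(\ln n)$, WS24 | $O(1)$ |
| Bounded maximal gain ratio | Adaptive submodular | $O(\ln n)$, WS24 | $O(1)$ |
| Bounded maximal gain ratio | Ratio $\gamma<1$ | $O(\ln n)$, WS24 | $(1+o(1))\frac{\ln n}{\ln\ln n}$, tight |

*Table 1: The worst-case cost as a function of the height, with all other parameters fixed. ACN22: Al-Thani et al. (2022). WS24: Weitzman and Sabato (2024).*

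**Paper structure.** Section 2 discusses further related work, and Section 3 gives the background. The results are stated in Section 4. Section 5 constructs a family of hard instances, and Section 6 derives the lower bounds from it. Section 7 concludes. The upper bounds are proved in Appendices A and B.

## 2. Related Work

Wolsey (1982) analyzed the greedy algorithm for deterministic submodular cover. Golovin and Krause (2011) introduced the adaptive problem, and Nan and Saligrama (2017) found an error in its original analysis. For independent states, Im et al. (2016) obtained a logarithmic factor, and Hellerstein et al. (2021) obtained the tight factor $1+\ln(Q/\eta)$. For correlated states, Harris and Nagarajan (2024) showed that the greedy policy can lose a factor of $1.3$ when $Q=\eta$. Their instances have non-uniform element costs. We follow Weitzman and Sabato (2024) in assuming unit costs.

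Our proofs use several existing ideas. Threshold sub-policies are due to Esfandiari et al. (2021). Comparing a policy to truncations of the optimal policy at all scales appears in Im et al. (2016) and Al-Thani et al. (2022), and is related to the area argument of Feige et al. (2004). In our construction, the geometric weights follow the classical bad examples for greedy set cover (Johnson, 1974), and the states use the secret sharing scheme of Shamir (1979). The waiting times generalize Example 1 of Fujii and Sakaue (2019), in which one useful element is hidden uniformly at random. Weitzman and Sabato (2024) already used geometrically decreasing gains to obtain a small maximal gain ratio, for a greedy policy.

## 3. Preliminaries

### 3.1 Definitions and Notation

There is a finite set $V$ of elements and a finite set $Y$ of states. A *realization* $\phi:V\to Y$ is drawn from a prior $p$. A *partial realization* $\psi$ assigns states to a subset $\mathrm{dom}(\psi)\subseteq V$, and $\phi\sim\psi$ means that $\phi$ extends $\psi$. We consider only realizations and partial realizations of positive probability. A *utility function* $f$ assigns a value $f(S,\phi)\in[0,Q]$ to each $S\subseteq V$ and each $\phi$.

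A *policy* $\pi$, possibly randomized, uses its observations to select a new element or to terminate. Its observations after $t$ selections are denoted by $\psi_t$, and the final selected set by $E(\pi,\phi)$. Its *height* is the largest possible size of this set. A *sub-policy* of $\pi$ follows $\pi$ but may stop sooner. We write
$$c_{\rm avg}(\pi)=\mathbb E|E(\pi,\phi)|,\qquad f_{\rm avg}(\pi)=\mathbb E f(E(\pi,\phi),\phi).$$

The *gain* of an element and the *residual* utility at $\psi$ are
$$\Delta(v\mid\psi)=\mathbb E[f(\mathrm{dom}(\psi)\cup\{v\},\phi)-f(\mathrm{dom}(\psi),\phi)\mid\phi\sim\psi],$$
$$r(\psi)=Q-\mathbb E[f(\mathrm{dom}(\psi),\phi)\mid\phi\sim\psi].$$
The gain $\Delta(\pi\mid\psi)$ of a policy is defined by replacing $\{v\}$ with $E(\pi,\phi)$. The largest available gain is $\mu(\psi)=\max_v\Delta(v\mid\psi)$.

### 3.2 Properties of utility functions and policies

We assume throughout that $f$ is *adaptive monotone*, meaning that all gains are non-negative. We also assume the *discrete covering property*: $f$ takes no value in $(Q-\eta,Q)$, where $0<\eta\le Q$.

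The function $f$ is *adaptive submodular* if $\Delta(v\mid\psi)\ge\Delta(v\mid\psi')$ whenever $\psi\subseteq\psi'$. The *adaptive submodularity ratio* $\gamma^s_{n,k}$ is the largest $\gamma\in[0,1]$ such that
$$\gamma\,\Delta(\pi\mid\psi)\le\sum_{v\in V}\mathbb P[v\in E(\pi,\phi)\mid\phi\sim\psi]\,\Delta(v\mid\psi)\tag{1}$$
for all $\psi$ of size at most $n$ and all $\pi$ of height at most $k$. We say that $f$ *has ratio at least* $\gamma$ if Eq. (1) holds for all $\psi$ and $\pi$. Having ratio $1$ is equivalent to adaptive submodularity (Fujii and Sakaue, 2019, Proposition 1).

A *covering policy* reaches the utility $Q$ with probability one, and terminates as soon as it does. Thus $r(\psi)=0$ wherever it terminates, and $r(\psi)\ge\eta$ wherever it continues. A policy is *$\alpha$-approximate greedy* if any element that it selects at $\psi$ has a gain of at least $\mu(\psi)/\alpha$. It is *greedy* if this holds with $\alpha=1$.

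A *threshold sub-policy* of $\pi$ has a threshold $\tau\ge0$ and tosses a biased coin before it starts. Depending on the coin, it follows $\pi$ either until $\mu(\psi_t)<\tau$ or until $\mu(\psi_t)\le\tau$. For each integer $0\le i\le c_{\rm avg}(\pi)$, there is a unique threshold sub-policy $\pi_i$ of cost $i$. With coupled coins, $\pi_{i-1}$ is a sub-policy of $\pi_i$ (Weitzman and Sabato, 2024, Lemma 3 and Appendix A).

Let $\Delta^u_i$ be the largest possible value of $\mu(\psi)$ when $\pi_i$ terminates. Let $\Delta^l_i$ be the smallest possible gain of a selection made by $\pi_i$. The *maximal gain ratio* $\beta_\pi$ is the smallest $\beta\ge0$ such that
$$\Delta^u_i\le\beta\,\Delta^l_i\qquad\text{for all integers }1\le i\le c_{\rm avg}(\pi).$$
An $\alpha$-approximate greedy policy has $\beta_\pi\le\alpha$ (Weitzman and Sabato, 2024).

### 3.3 Previous approximation guarantees

Let $\pi$ be a covering policy of height at most $n$. Let $\pi^*$ be a policy of height $k$ that always attains the utility $Q$, and let $c^*=c_{\rm avg}(\pi^*)$. Theorem 2 of Weitzman and Sabato (2024) gives
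$$c_{\rm avg}(\pi)\le\Big(\frac{\beta_\pi c^*}{\gamma^s_{n,k}}+1\Big)\ln\frac{nQ}{\eta}+2.\tag{2}$$
The requirement that $\pi$ stops upon reaching $Q$ is implicit in their statement and is used in their proof.

Al-Thani et al. (2022) assume that $f$ is adaptive submodular and is a monotone function of the observed partial realization. For a greedy covering policy, they prove
$$c_{\rm avg}(\pi)\le4\big(1+\ln(Q/\eta)\big)\,c^*.\tag{3}$$

## 4. Main results

Our first result rules out every version of Eq. (2) that depends only on $\beta_\pi$, $\gamma^s_{n,k}$, $c^*$ and $Q/\eta$.

**Theorem 1.** *Let $\gamma\in(0,1)$ and $\beta,\epsilon>0$. For every sufficiently large $n$, there are a prior and a $\{0,1\}$-valued utility function with ratio at least $\gamma$ such that:*

1. *Greedy covering policies have cost at most $1+\epsilon$.*
2. *Some covering policy $\pi$ of height at most $n$ has $\beta_\pi\le\beta$ and*
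$$c_{\rm avg}(\pi)=\Big\lfloor\frac{\ln n}{\ln(1+\ln n)}\Big\rfloor.$$

Both relaxations are needed for such an example. In the next two theorems, $\pi,\pi^*,n,k$ and $c^*$ are as in Section 3.3.

**Theorem 2.** *Let $\beta,\gamma>0$.*

*(a) If $f$ is adaptive submodular and $\beta_\pi\le\beta$, then*
$$c_{\rm avg}(\pi)\le(\beta c^*+1)\big(1+\ln(Q/\eta)\big)+1.$$

*(b) If $\gamma^s_{n,k}\ge\gamma$ and $\pi$ is $\alpha$-approximate greedy, then*
$$c_{\rm avg}(\pi)\le\frac{4\alpha c^*}{\gamma}\big(3+\ln(Q/\eta)\big).$$

Part (b) extends Eq. (3), up to constants. Together with Theorem 1, it shows that the maximal gain ratio cannot always replace the greedy approximation parameter. Part (a) shows that the worst-case cost over all heights is finite at $\gamma=1$, although it is infinite at every $\gamma<1$.

To state the general bound, define
$$F(A,L):=\frac{L}{\ln(1+L/A)}=\int_0^1A^{1-y}(A+L)^y\,dy.$$
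This is the logarithmic mean of $A$ and $A+L$. The integral shows that $F$ is increasing in both arguments, is homogeneous of degree one, and satisfies $A\le F(A,L)\le A+L/2$.

**Theorem 3.** *Let $\beta,\gamma>0$, and suppose that $\beta_\pi\le\beta$ and $\gamma^s_{n,k}\ge\gamma$. For every $\delta\in(0,1]$,*
$$c_{\rm avg}(\pi)\le(1+\delta)^2\,F\left(\frac{\beta c^*}{\gamma}\Big(\ln\frac Q\eta+\frac3\delta\Big),\ \ln\frac{nQ}\eta\right)+2.$$

In particular, the height contributes only an additive $O(\ln n)$. In Eq. (2), $\ln n$ is multiplied by $\beta c^*/\gamma$.

We now turn to tightness. Consider all instances with $Q/\eta\le q$ and ratio at least $\gamma$ that admit a covering policy of cost at most $c$. Let $W(\beta,\gamma,c,q,n)$ be the supremum of $c_{\rm avg}(\pi)$ over these instances and over their covering policies with height at most $n$ and $\beta_\pi\le\beta$. Combining Theorem 1 with Theorem 3, in which $\delta$ can be arbitrarily small, gives
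$$W(\beta,\gamma,c,q,n)=(1+o(1))\frac{\ln n}{\ln\ln n}\qquad\text{as }n\to\infty,$$
for all fixed $\beta>0$, $\gamma\in(0,1)$, $c>1$ and $q\ge1$. Our last result allows all the parameters to vary together.

**Theorem 4.** *For every $\gamma_0<1$ and $\epsilon>0$, there is a constant $C$ with the following property. Let $0<\gamma\le\gamma_0$, $\beta\ge1$ and $c,q\ge C$. Put $A=(\beta c/\gamma)\ln q$. Then for every integer $n\ge CA$, with $L=\ln(nq)$,*
$$(1-\epsilon)F(A,L)\le W(\beta,\gamma,c,q,n)\le(1+\epsilon)F(A,L).$$

A condition of the form $n=\Omega(A)$ is necessary, since the cost of a policy is at most its height. The theorem shows that the height is asymptotically irrelevant when $\ln n=o(A)$. Beyond this range, it increases the worst-case cost by the factor $x/\ln(1+x)$, where $x=L/A$.

## 5. The Hard Instances

In our instances, the first observation reveals one of $M$ types, unless it already completes the coverage. Each type is rarer than the previous one, and takes proportionally longer to cover. Every type can be covered by a fast route or by a slow route. The bad policy always takes the slow route.

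In the example for Theorem 1, the slow route of each type contributes exactly $1$ to the expected cost. The maximal gain ratio therefore inspects the policy only between types. At that point, the neglected fast elements of the finished types have no gain left. The fast elements of the next type do not reveal the mistake either, because their gain is at most $\beta$ times the gain of the slow elements already selected.

We first construct waiting times that are bounded but nearly memoryless. For a positive integer random variable $T$, and for $t$ such that $\mathbb P[T>t]>0$, define the *hazard* and the *mean remaining time* by
$$h_t=\mathbb P[T=t+1\mid T>t],\qquad m_t=\mathbb E[T-t\mid T>t].$$

**Lemma 5.** *For $0<h\le g<1$, there is a distribution $\mathcal D(g,h)$ on the positive integers such that*
$$T\le\frac3{(1-g)h},\qquad\mathbb E[T]=\frac gh+1-g,\qquad h_0=h.$$
*Moreover, $m_t$ is non-increasing, $h_t\ge h$, and $h_tm_t\ge g$.*

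**Proof.** Let $y=g/h\ge1$, and define $m_t=\max\{1,\,y+(1-g)(1-t)\}$ for $t\ge0$. Let $t^*=1+\lceil(y-1)/(1-g)\rceil$, which is the first index with $m_t=1$. Define the distribution by the hazards
$$h_t=1-\frac{m_t-1}{m_{t+1}},\qquad 0\le t\le t^*.$$
We have $h_t<1$ for $t<t^*$, and $h_{t^*}=1$. Since $m_t-m_{t+1}\le1-g$, we have $h_t\ge g/m_{t+1}$, with equality at $t=0$. As $m_1=y$, this gives $h_0=h$, $h_t\ge h$ and $h_tm_t\ge g$.

The identity $m_t=1+(1-h_t)m_{t+1}$ shows by backward induction that $m_t$ is indeed the mean remaining time. In particular, $\mathbb E[T]=m_0=y+1-g$. Finally, $T\le t^*+1\le3y/(1-g)\le 3/((1-g)h)$. ∎

The construction takes real parameters
$$0<\gamma\le g<1,\qquad0<\kappa\le1-\gamma,\qquad\alpha\ge1,\qquad\rho>1,$$
and positive integers $M,s,d$. Define weights $a_j=\rho^{s-j}$ for $j\in[s]$, and set
$$Q=a_0=\sum_{j=1}^sa_j=\frac{\rho^s-1}{\rho-1},\qquad B=\rho Q+1,\qquad\lambda=\alpha\Big(1-\frac1\rho\Big).$$
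Note that $B>\max\{2,Q,\rho^s\}$. Define $b$, and a rate $b_e$ and a probability $w_e$ for each $e\in[M]$, by
$$\frac1b=\frac{2d}{\kappa g}+\frac{\alpha+\rho}\gamma,\qquad b_e=\frac b{B^{e-1}},\qquad w_e=\frac d{g/b_e+1-g}.\tag{4}$$
Then $b\le g$, $\lambda b\le\alpha b<\gamma$ and $\rho b<\gamma$. Also $w_e\le db_e/g$, so $\sum_{e=1}^Mw_e\le2db/g\le\kappa$. Hence $w_0:=1-\sum_{e=1}^Mw_e$ is at least $\gamma$.

**Definition 6 (hard instance).** Draw a *type* $I\in\{0,\dots,M\}$ with $\mathbb P[I=e]=w_e$. Given $I=e\ge1$, draw independently
$$T_0\sim\mathcal D(\gamma,\lambda b_e),\qquad T_1,\dots,T_s\sim\mathcal D(g,b_e).$$
If $I=0$, set every $T_j$ to $1$. Let $N$ be an integer upper bound on all the $T_j$. The ground set consists of an element $z$ and of disjoint groups $V_0,\dots,V_s$, each of size $N$.

Fix a finite field with distinct nonzero points $x_1,\dots,x_N$. For each $j$ and each $t\in[N]$, draw a polynomial $P_{j,t}$ of degree at most $t-1$. Its constant term is $\mathbf 1[T_j\le t]$, and all other coefficients are uniform and independent. The state of $z$ is $I$. The state of the $i$-th element of $V_j$ is
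$$\big(I,\ P_{j,1}(x_i),\dots,P_{j,N}(x_i)\big).$$

Say that group $j$ is *complete* in a set $S$ if $|S\cap V_j|\ge T_j$. Define $f(\emptyset,\phi)=0$. For $S\ne\emptyset$, define $f(S,\phi)=Q$ if $I=0$, and otherwise
$$f(S,\phi)=\min\Big\{Q,\ \sum_{j\text{ complete in }S}a_j\Big\}.$$

The fast route completes $V_0$, and the slow route completes $V_1,\dots,V_s$. The function $f$ is monotone in $S$. Since all weights are at least $1$, it has the discrete covering property with $\eta=1$. The next lemma shows that its value is determined by the observed states, and that these states do not reveal anything else about the waiting times.

**Lemma 7.** *Let $\psi\ne\emptyset$ and $t_j=|\mathrm{dom}(\psi)\cap V_j|$. Then $\psi$ determines the type and the set of complete groups. If group $j$ is incomplete, then the distribution of $T_j$ given $\psi$ is its distribution given the type and the event $T_j>t_j$.*

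**Proof.** Every state contains $I$. For $t\le t_j$, the observed values of $P_{j,t}$ determine its constant term by interpolation. For $t>t_j$, at most $t-1$ values of $P_{j,t}$ are observed, at distinct nonzero points. These values are jointly uniform, whatever the constant term is. Thus $\psi$ determines the bits $\mathbf 1[T_j\le t]$ for $t\le t_j$, and given the type, its likelihood depends on $(T_0,\dots,T_s)$ only through these bits. The claim follows from Bayes' rule and the independence of the $T_j$ given $I$. ∎

**Lemma 8.** *The function $f$ has ratio at least $\gamma$.*

**Proof.** We verify Eq. (1) for an arbitrary policy $\pi'$. If $\psi=\emptyset$, then every element has a gain of at least $w_0Q\ge\gamma Q$. Eq. (1) follows because $f(S,\phi)\le Q|S|$. If $r(\psi)=0$, both sides vanish.

In the remaining case, $\psi$ determines a type $e\ge1$ and a set $J$ of incomplete groups. For $j\in J$, let $h^{(j)}$ and $m^{(j)}$ be the hazard and the mean remaining time of $T_j$ at $t_j$, and let $\bar a_j=\min\{a_j,r(\psi)\}$. By Lemma 7, each unobserved element of $V_j$ has gain $h^{(j)}\bar a_j$. All other elements have gain zero.

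Condition on $\phi\sim\psi$, and let $\psi'$ be the union of $\psi$ and the observations of $\pi'$. Let $X_j$ be the number of elements of $V_j\setminus\mathrm{dom}(\psi)$ selected by $\pi'$. Let $p_j$ be the probability that group $j$ is complete in $\mathrm{dom}(\psi')$. We always have
$$T_j-t_j\le X_j+\max\{0,\,T_j-t_j-X_j\}.$$
Given the value of $\psi'$, the realization is distributed according to the prior conditioned on $\phi\sim\psi'$. So the conditional expectation of the last term is zero if the group is complete, and is at most $m^{(j)}$ otherwise, by Lemmas 5 and 7. Taking expectations gives $m^{(j)}\le\mathbb E[X_j]+(1-p_j)m^{(j)}$, that is, $p_jm^{(j)}\le\mathbb E[X_j]$.

Since $h^{(j)}m^{(j)}\ge\gamma$, we obtain $\gamma p_j\le h^{(j)}\mathbb E[X_j]$. The increase in utility is at most the sum of $\bar a_j$ over the newly completed groups. Therefore,
$$\gamma\,\Delta(\pi'\mid\psi)\le\sum_{j\in J}\gamma p_j\bar a_j\le\sum_{j\in J}\mathbb E[X_j]\,h^{(j)}\bar a_j,$$
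which is Eq. (1). ∎

We compare two covering policies. Both select $z$ first, and terminate if $I=0$. Otherwise, the *fast policy* $\pi^*$ selects elements of $V_0$ until this group is complete. The *slow policy* $\pi$ completes $V_1,\dots,V_s$, in this order.

**Lemma 9.** *The height of $\pi$ is at most $4sB^{M-1}/((1-g)b)$, and*
$$c_{\rm avg}(\pi)=1+Msd,\qquad c_{\rm avg}(\pi^*)\le1+\kappa+\frac{Md\gamma}{g\lambda}.$$

**Proof.** By Lemma 5, the height is at most $1+3s/((1-g)b_M)$. For each $e\in[M]$ and $j\in[s]$, Eq. (4) gives $w_e\,\mathbb E[T_j\mid I=e]=d$, which yields the cost of $\pi$. The cost of $\pi^*$ is
$$1+\sum_{e=1}^Mw_e\Big(\frac\gamma{\lambda b_e}+1-\gamma\Big).$$
The bound follows from $w_e\le db_e/g$ and $\sum_{e=1}^M w_e\le\kappa$. ∎

It remains to bound the maximal gain ratio of the slow policy.

**Lemma 10.** *We have $\beta_\pi\le\alpha$. If $d=1$, then $\beta_\pi\le\alpha/\rho$.*

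**Proof.** Divide the selections of $\pi$ into stages. Stage $0$ is the selection of $z$. Stage $\sigma=(e-1)s+j$ consists of the selections from $V_j$ under type $e$. Each run visits some of the stages, in increasing order. Stage $0$ contributes $1$ to the expected cost, and every other stage contributes $d$.

Put $\ell_0=\Delta(z\mid\emptyset)=w_0Q$ and $\mu_0=\mu(\emptyset)\ge\ell_0$. For $\sigma=(e-1)s+j$, put
$$\ell_\sigma=b_ea_j,\qquad\mu_\sigma=b_e\max\{\lambda(a_j+\dots+a_s),\ a_j\}.$$
By Lemmas 5 and 7, every selection in stage $\sigma$ has a gain of at least $\ell_\sigma$. The largest available gain equals $\mu_\sigma$ at the start of the stage, and is at least $\mu_\sigma$ before every selection in it. We claim that for $0\le\sigma<Ms$,
$$\mu_{\sigma+1}\le\alpha\ell_{\sigma+1},\qquad\ell_{\sigma+1}\le\ell_\sigma/\rho,\qquad\mu_{\sigma+1}<\mu_\sigma.\tag{5}$$
The first inequality follows from $a_j+\dots+a_s\le a_j/(1-1/\rho)$ and $\alpha\ge1$. For the other two, there are three cases.

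- If both stages belong to the same type, they follow from $a_{j+1}=a_j/\rho$.
- If $\sigma$ is the last stage of type $e$, then $\ell_{\sigma+1}=\ell_\sigma\rho^{s-1}/B$ and $\mu_{\sigma+1}\le(Q/B)\,b_e\max\{\lambda,1\}=(Q/B)\mu_\sigma$. They follow since $B>\max\{\rho^s,Q\}$.
- If $\sigma=0$, then $\rho\ell_1\le\rho bQ<\gamma Q\le\ell_0$ and $\mu_1\le\alpha bQ<\gamma Q\le\mu_0$.

Since $\mu_\sigma$ is strictly decreasing, the sub-policy that stops when $\mu(\psi)<\mu_\sigma$ makes exactly the selections in stages $0,\dots,\sigma$. Its cost is $1+\sigma d$. The sub-policy that stops when $\mu(\psi)\le\mu_\sigma$ makes exactly the selections in the stages before $\sigma$. These sub-policies and their mixtures give all the $\pi_i$.

If $i=1+\sigma d$ with $\sigma<Ms$, then $\Delta^l_i\ge\ell_\sigma$, and Eq. (5) gives
$$\Delta^u_i\le\mu_{\sigma+1}\le\alpha\ell_{\sigma+1}\le(\alpha/\rho)\,\Delta^l_i.$$
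If $i=1+Msd$, then $\Delta^u_i=0$. When $d=1$, there are no other values of $i$.

Any other $i$ lies strictly between $1+(\sigma-1)d$ and $1+\sigma d$ for some $\sigma\ge1$. Then $\pi_i$ mixes the two sub-policies with threshold $\mu_\sigma$, and so $\Delta^u_i\le\mu_\sigma\le\alpha\ell_\sigma\le\alpha\Delta^l_i$. ∎

## 6. Deriving the lower bounds

Both lower bounds follow by setting the parameters of Definition 6.

**Proof of Theorem 1.** Set $s=d=1$, $g=\gamma$, $\kappa=\min\{1-\gamma,\epsilon/2\}$, and
$$\rho=\ln n,\qquad\alpha=\beta\rho,\qquad M=\Big\lfloor\frac{\ln n}{\ln(1+\ln n)}\Big\rfloor-1.$$
These values are admissible for large $n$. They give $Q=1$, $B=1+\ln n$ and $\lambda=\beta(\ln n-1)$, and $f$ is $\{0,1\}$-valued.

By Lemmas 8–10, $f$ has ratio at least $\gamma$, $\beta_\pi\le\beta$, and $c_{\rm avg}(\pi)=M+1$. Since $1/b=O(B)$, the height of $\pi$ is $O(B^M)=O(n/B)$, which is at most $n$ for large $n$. Since $M/\lambda\to0$, we also have $c_{\rm avg}(\pi^*)\le1+\epsilon$ for large $n$.

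Lastly, once $\lambda>1$, the unobserved elements of $V_0$ have strictly larger gain than all other elements, both initially and for as long as only elements of $V_0$ have been selected and the utility is $0$. A greedy covering policy therefore selects only from $V_0$, and its cost is at most that of $\pi^*$. ∎

The ratio may even approach $1$ polynomially fast. Take $\gamma=g=1-n^{-1/3}$, $\kappa=n^{-1/3}$ and $M=\lfloor\ln n/(3\ln B)\rfloor$ in this proof. The height is then $O(n^{2/3}B^{M-1})=o(n)$, and the cost is still $\Omega(\ln n/\ln\ln n)$.

**Proof of Theorem 4.** Write $K=\beta c/\gamma$ and $H=\ln q$, so that $A=KH$ and $K\ge C$. By Theorem 3 and the properties of $F$,
$$W\le(1+\delta)^2\Big(1+\frac3{\delta H}\Big)F(A,L)+2.$$
Since $F(A,L)\ge A$, the upper bound follows by choosing a small $\delta$ and then a large $C$.

For the lower bound, fix $0<\xi\le\min\{1/10,\,1-\gamma_0,\,\epsilon/6\}$. Set $g=1-\xi$ and $\kappa=\xi$. We show that $W\ge(1-6\xi)F(A,L)$ when $C$ is large enough in terms of $\xi$. In both cases below, Lemma 8 gives ratio at least $\gamma$, and Lemma 10 gives $\beta_\pi\le\beta$. The costs and the height are bounded using Lemma 9.

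*Case 1: $L\le\xi A$.* Here $F(A,L)\le(1+\xi)A$. Set $M=1$, $\alpha=\beta$, $\rho=1+\xi$, and
$$s=\lfloor\log_\rho(1+\xi q)\rfloor,\qquad d=\lfloor(1-\xi)^2\xi K/\rho\rfloor.$$
Then $Q\le q$ and $\lambda=\beta\xi/\rho$, so $c_{\rm avg}(\pi^*)\le2+(1-\xi)c\le c$. Since $s=O_\xi(H)$ and $1/b=O_\xi(K)$, the height of $\pi$ is $O_\xi(A)$, which is at most $CA\le n$.

For large $C$, we have $s\ge(1-\xi)H/\xi$ and $d\ge(1-4\xi)\xi K$. Hence
$$c_{\rm avg}(\pi)\ge sd\ge(1-5\xi)A\ge(1-6\xi)F(A,L).$$

*Case 2: $x:=L/A>\xi$.* Set $d=1$, $\rho=1+x$ and $\alpha=\beta\rho$, so that $\lambda=\beta x$. Set
$$s=\lfloor\log_\rho(1+xq)\rfloor\ge1,\qquad D=s\ln\rho,\qquad M=\lfloor(1-3\xi)L/D\rfloor.$$
Then $Q\le q$. Moreover,
$$\frac q{1+1/\xi}\le\rho^s\le(1+x)q,\qquad B\le(1+1/\xi)\rho^s.$$
We also have $H\le L/(\xi K)$ and $x=L/(KH)$. For large $C$, it follows that
$$(1-\xi)H\le D\le H+x\le\xi L,\qquad\ln B\le(1+\xi)D.\tag{6}$$
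In particular, $M\ge1$ and $MD\ge(1-4\xi)L$. Thus
$$c_{\rm avg}(\pi)\ge Ms=\frac{MD}{\ln(1+x)}\ge(1-4\xi)F(A,L).$$

Since $\gamma/\lambda=cH/L$, Eq. (6) gives
$$c_{\rm avg}(\pi^*)\le2+\frac{McH}{(1-\xi)L}\le2+\frac{1-3\xi}{(1-\xi)^2}\,c\le2+(1-\xi)c\le c.$$

Finally, $s=O_\xi(L)$ and $1/b=O_\xi(Kx)=O_\xi(L)$. The logarithm of the height of $\pi$ is therefore at most
$$(1+\xi)(1-3\xi)L+2\ln L+O_\xi(1)\le(1-\xi)L\le L-H=\ln n,$$
where the first inequality holds because $L>\xi A$ is large. ∎

## 7. Conclusion

We showed that the height of the policy must appear in any coverage guarantee based only on the maximal gain ratio, the adaptive submodularity ratio, the optimal cost and $Q/\eta$, and we found the asymptotically exact form of this dependence. It disappears when the policy is approximate greedy, or when the utility function is adaptive submodular. The latter case includes the coverage utility function used for active learning.

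Two questions remain. Our instances have correlated states, and we do not know the worst-case cost for independent states. In addition, for $\beta<1$ we determined the worst-case cost only as $n\to\infty$ with the other parameters fixed.

## References

- H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022.
- H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. *COLT*, 2021.
- U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.
- K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. *ICML*, 2019.
- D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.
- B. Harris and V. Nagarajan. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995, 2024.
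- L. Hellerstein, D. Kletenik, and S. Parthasarathy. A tight bound for stochastic submodular cover. *JAIR*, 71, 2021.
- S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 13(1), 2016.
- D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9(3), 1974.
- F. Nan and V. Saligrama. Comments on the proof of adaptive stochastic set cover based on adaptive submodularity and its implications for the group identification problem. *IEEE Transactions on Information Theory*, 63(11), 2017.
- A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.
- S. Weitzman and S. Sabato. Adaptive combinatorial maximization: Beyond approximate greedy policies. *ALT*, 2024. arXiv:2404.01930.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4), 1982.

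## Appendix A. Proving the general upper bound

In both appendices, we rescale $f$ so that $\eta=1$. We may assume that $\pi$ selects at least one element, which implies $c^*\ge1$. Let $T^*=|E(\pi^*,\phi)|$, where the random bits of $\pi^*$ are independent of those of $\pi$. We assume that $0<\gamma\le\gamma^s_{n,k}$.

We first bound the residual using truncations of $\pi^*$.

**Lemma 11.** *For every $\psi$ of size at most $n$ and every integer $t\ge0$,*
$$r(\psi)\le\frac{\mu(\psi)}\gamma\,\mathbb E[\min\{T^*,t\}\mid\phi\sim\psi]+Q\,\mathbb P[T^*>t\mid\phi\sim\psi].$$

**Proof.** Consider running $\pi^*$ and then selecting the remaining elements of the fixed set $\mathrm{dom}(\psi)$. By adaptive monotonicity, the expected utility is at least $Q$. Since $f\le Q$, we have $f(E(\pi^*,\phi)\cup\mathrm{dom}(\psi),\phi)=Q$ with probability one.

Let $\pi'$ be $\pi^*$ stopped after $t$ selections. The two policies select the same set when $T^*\le t$. As $f\ge0$, it follows that
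$$\Delta(\pi'\mid\psi)\ge r(\psi)-Q\,\mathbb P[T^*>t\mid\phi\sim\psi].$$
On the other hand, Eq. (1) gives $\gamma\Delta(\pi'\mid\psi)\le\mu(\psi)\,\mathbb E[\min\{T^*,t\}\mid\phi\sim\psi]$. ∎

Define $R_i=Q-f_{\rm avg}(\pi_i)$. For $1\le i\le c_{\rm avg}(\pi)$, we have
$$R_i\le\frac{c^*\Delta^u_i}\gamma,\qquad R_{i-1}-R_i\ge\Delta^l_i.\tag{7}$$
The first inequality is Lemma 11 with $t=k$, averaged over the final observations of $\pi_i$. The second holds because $\pi_i$ extends $\pi_{i-1}$ by one selection in expectation, and each added selection has a gain of at least $\Delta^l_i$.

These are the two inequalities behind Eq. (2). The first charges the whole cost of $\pi^*$ at every threshold. We replace it by a bound that charges each run of $\pi^*$ mainly over a limited range of thresholds. Fix $\delta\in(0,1]$, let $u_0=\delta/(1+\delta)$ and $u_1=Q/\delta$, and define
$$\chi(u)=(1+\delta)^2\cdot\begin{cases}0&u<u_0,\\u&u_0\le u\le u_1,\\u_1(u/u_1)^{1/(1+\delta)}&u>u_1,\end{cases}\qquad G(\theta)=\mathbb E[\chi(\theta T^*)].$$

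**Lemma 12.** *The following hold for $\theta>0$.*

1. *If a sub-policy $\pi'$ of $\pi$ always terminates with $\mu(\psi)\le\gamma\theta$, then $Q-f_{\rm avg}(\pi')\le G(\theta)$.*
2. *For all $y\ge1$, $G(y\theta)\ge y^{1/(1+\delta)}G(\theta)$.*
3. *$\int_0^\infty G(\theta)\,\theta^{-2}\,d\theta\le(1+\delta)^2(\ln Q+3/\delta)\,c^*$.*

**Proof.** For the first claim, it suffices to show that $r(\psi)\le\mathbb E[\chi(\theta T^*)\mid\phi\sim\psi]$ at every $\psi$ where $\pi'$ terminates, and then to average over $\psi$. This is trivial if $r(\psi)=0$. Otherwise $r(\psi)\ge1$, since $\pi$ is a covering policy.

Let $U=\theta T^*$ and $t=\lfloor u_1/\theta\rfloor$. Then $T^*>t$ exactly when $U>u_1$. Lemma 11 and the identity $u_1+Q=(1+\delta)u_1$ give
$$r(\psi)\le u_0+(1+\delta)\,\mathbb E\big[\min\{U,u_1\}\,\mathbf 1[U\ge u_0]\ \big|\ \phi\sim\psi\big].$$
Since $r(\psi)\ge1$, we have $r(\psi)-u_0\ge r(\psi)/(1+\delta)$. The first claim follows.

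The second claim holds because $\chi(u)/u^{1/(1+\delta)}$ is non-decreasing.

For the third claim, substituting $u=\theta T^*$ shows that the integral equals
$$c^*\int_0^\infty\frac{\chi(u)}{u^2}\,du=c^*(1+\delta)^2\Big(\ln Q+\ln\frac{1+\delta}{\delta^2}+1+\frac1\delta\Big).$$
The bound follows from $\ln(1+\delta)\le1$ and $\ln(1/\delta)\le1/\delta-1$. ∎

**Proof of Theorem 3.** Put $A=(\beta c^*/\gamma)(\ln Q+3/\delta)$ and $L=\ln(nQ)$. We may assume that $m:=\lfloor c_{\rm avg}(\pi)\rfloor-1$ is at least $1$.

After $\pi_m$ terminates, $\pi$ makes at least one more selection in expectation, and never more than $n$. So it continues with probability at least $1/n$. The residual is at least $1$ whenever it continues, hence $R_m\ge1/n$.

For $i\in[m]$, define
$$\theta_i=\frac\beta\gamma(R_{i-1}-R_i),\qquad x_i=\ln\frac{R_{i-1}}{R_i}.$$
By Eq. (7), $\gamma\theta_i\ge\beta\Delta^l_i\ge\Delta^u_i>0$. Thus $x_i>0$, and the first part of Lemma 12 gives $G(\theta_i)\ge R_i$. Also, $\sum_{i=1}^mx_i=\ln(R_0/R_m)\le L$.

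Let $R\in(R_i,R_{i-1}]$. By the second part of Lemma 12, $G(\theta)\ge R$ for all $\theta\ge\theta_i(R/R_i)^{1+\delta}$. Since the intervals $(R_i,R_{i-1}]$ are disjoint,
$$\begin{aligned}\int_0^\infty\frac{G(\theta)}{\theta^2}\,d\theta&=\int_0^\infty\!\!\int_0^\infty\frac{\mathbf 1[G(\theta)\ge R]}{\theta^2}\,d\theta\,dR\\&\ge\sum_{i=1}^m\int_{R_i}^{R_{i-1}}\frac1{\theta_i}\Big(\frac{R_i}R\Big)^{1+\delta}dR\\&=\frac\gamma\beta\sum_{i=1}^m\frac{1-e^{-\delta x_i}}{\delta(e^{x_i}-1)}.\end{aligned}\tag{8}$$

Let $\zeta(y)=y/(e^y-1)$, which is convex and decreasing on $(0,\infty)$. For $x>0$, Chebyshev's integral inequality for an increasing and a decreasing function gives
$$\int_0^1e^{xy}\,dy\le\int_0^1e^{(1+\delta)xy}\,dy\cdot\int_0^1e^{-\delta xy}\,dy.$$
Evaluating the integrals shows that the $i$-th term of the last sum in Eq. (8) is at least $\zeta((1+\delta)x_i)$. By the third part of Lemma 12 and Jensen's inequality,
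$$(1+\delta)^2A\ \ge\ m\,\zeta\Big(\frac{(1+\delta)L}m\Big)=\frac{(1+\delta)L}{e^{(1+\delta)L/m}-1}.$$
Solving for $m$, and then using the concavity of the logarithm, we obtain
$$m\le\frac{(1+\delta)L}{\ln\big(1+\frac L{(1+\delta)A}\big)}\le(1+\delta)^2F(A,L).$$
The theorem follows since $c_{\rm avg}(\pi)<m+2$. ∎

## Appendix B. Proving the guarantees under a single relaxation

**Proof of Theorem 2(a).** We first show that $\mu(\psi)\ge1$ wherever $\pi$ continues. Among the extensions of $\psi$ that $\pi$ reaches and at which it continues, let $\psi'$ be one of maximal size. Let $v$ be an element that $\pi$ may select at $\psi'$. By maximality, selecting $v$ always brings the utility to $Q$. Adaptive submodularity then gives
$$\Delta(v\mid\psi)\ge\Delta(v\mid\psi')=r(\psi')\ge1.$$

Let $K=\beta c^*$ and $m=\lceil c_{\rm avg}(\pi)\rceil-1$. For $i\in[m]$, the policy $\pi_i$ stops before $\pi$ with positive probability, so $\Delta^u_i\ge1$. Eq. (7) with $\gamma=1$ now gives
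$$R_{i-1}-R_i\ge\max\{1/\beta,\ R_i/K\}.$$
Since $R_0\le Q$ and $c^*\ge1$, the number of indices $i\in[m]$ with $R_i\ge c^*$ is at most $\ln Q/\ln(1+1/K)\le(K+1)\ln Q$. The other values $R_i$ lie in $[0,c^*)$ and are at least $1/\beta$ apart, so there are at most $K+1$ of them. Hence $c_{\rm avg}(\pi)\le m+1\le(K+1)(1+\ln Q)+1$. ∎

**Proof of Theorem 2(b).** For each time $t$ at which $\pi$ continues, let $D_t$ be the gain of its next selection, and let $\nu_t=\min_{t'\le t}\mu(\psi_{t'})$. Lemma 11, applied with truncation level $k$, shows that $\nu_t>0$. Since $D_t\ge\nu_t/\alpha$,
$$c_{\rm avg}(\pi)\le\alpha\,\mathbb E\sum_t\frac{D_t}{\nu_t}=\alpha\int_0^\infty\mathbb E\Big[\sum_tD_t\,\mathbf 1[\nu_t\le\tau]\Big]\frac{d\tau}{\tau^2}.$$
The inner expectation is the expected utility that $\pi$ gains from the first time at which $\mu(\psi_t)\le\tau$. It equals $Q-f_{\rm avg}(\pi')$, where $\pi'$ is the sub-policy that stops at that time. By the first part of Lemma 12, this is at most $G(\tau/\gamma)$. The third part of Lemma 12, with $\delta=1$, gives
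$$c_{\rm avg}(\pi)\le\frac\alpha\gamma\int_0^\infty\frac{G(\theta)}{\theta^2}\,d\theta\le\frac{4\alpha c^*}\gamma(3+\ln Q).\qquad∎$$
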